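# Drifting Quantile Trajectories and the Recovery of Single-Crossing Curves from Longitudinal Snippet Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quantile trajectories of Dawson and Müller continue a longitudinal snippet by holding the subject at a fixed conditional quantile of the slope. We ask whether snippets can reveal how this quantile changes along an individual curve. We assume noiseless observations of age, level and slope, an age that is independent of the process, bounded slopes, and smoothness conditions. If the slope has a bounded conditional density, trajectories with a fixed age-specific quantile cannot equal the cross-sectional quantiles from all starting levels, even when age has no effect on slope given level. The snippet distribution does determine the mean drift of the quantile. If two independent curves almost surely meet at most once, the trajectories that follow this drift are the individual curves, so the law of the process is identified. Its two-time distribution functions are then given by a shortest path problem, and are the smallest ones compatible with the snippets. If the mean acceleration has Hölder smoothness $\beta\ge1$, the level-slope density is bounded, and the data density is bounded below near the target curve, the minimax rate for estimating that curve is $n^{-\beta/(2\beta+3)}$.

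KEY WORDS: Accelerated longitudinal study, conditional quantile, functional data analysis, identifiability, level crossings, minimax rate.

## 1. INTRODUCTION

In an accelerated longitudinal study each subject is followed so briefly that little can be measured beyond a level and a slope. Building on Abramson and Müller (1994), Dawson and Müller (2017) obtain long-term trajectories from such data by integrating the conditional $\alpha$-quantile of slope given level. They concentrate on the case where this conditional law does not depend on age, which we call the *age-free model*. Their Proposition 1 identifies the resulting curves with cross-sectional quantiles under an autonomy assumption. To predict an individual's course they either freeze the subject's current $\alpha$ or move it along a schedule chosen by the analyst.

This leaves a natural question: do the data themselves say how a subject's $\alpha$ moves? No snippet shows a change of slope, so one might expect that they cannot. We give three results for noiseless snippets with recorded ages, bounded slopes and the regularity conditions stated below.

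First, a fixed $\alpha$ is untenable when the slope has a bounded conditional density given age and level. The coverage of an age-specific quantile trajectory has an error of first order in the lag. In the age-free model, the conclusion of Dawson and Müller's Proposition 1 therefore cannot hold for all starting levels, even at the median.

Second, a qualitative condition identifies the whole process. If two independent curves almost surely meet at most once, then each curve is determined by its own snippet and the population distribution of snippets. Monotonicity, Gaussianity and a parametric form are not needed. The same argument bounds the covariance of any smooth process from below, and the bound is attained by single-crossing processes.

Third, these curves can be estimated uniformly in age at the rate $n^{-\beta/(2\beta+3)}$, where $\beta\ge1$ is the smoothness of the mean acceleration. The estimator needs upper and lower bounds on densities, but no smoothness of any density. The rate is optimal even among increasing single-crossing processes.

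Other approaches to snippets use Markov structure (Delaigle and Hall 2016), restrictions on the covariance (Descary and Panaretos 2019; Delaigle et al. 2021; Lin and Wang 2022), or Gaussian stochastic differential equations (Zhou and Müller 2024). Lagemann et al. (2026) identify individual dynamics from snapshots when observed covariates determine each subject's parameters. We know of no earlier identification theorem or minimax rate for individual curves under the single-crossing condition.

Several of our tools are borrowed. That the conditional mean acceleration transports the law of position and velocity is classical in kinetic theory; see Brigati et al. (2025) and Jiang et al. (2026) for recent uses, and Green and Ting (2020) for its inversion in stellar dynamics. The curves of a smooth two-parameter family locally minimize the number of crossings with that family, an idea that goes back to Busemann (see Álvarez Paiva and Berck 2010). A related principle appears in Dauvergne (2022). Here the two-parameter structure is a conclusion, and the crossing count is also used to compare different processes. Our estimator integrates by parts as in Hyvärinen (2005) and Messenger and Bortz (2022), and gains from averaging along a curve as in Koltchinskii et al. (2007). Minimax rates for first-order velocity fields from position snapshots, also without smooth densities, are given in arXiv:2612.36014.

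Section 2 introduces the model and Section 3 the estimator. The theorems are in Section 4, followed by examples and a discussion. All proofs are in the Supplement.

## 2. DYNAMIC MODELING OF SLOPE QUANTILES

### 2.1. Basic Model

Let $Y$ be a real process on $[0,1]$, and let the age $T$ be independent of $Y$ with a positive density. We observe $n$ independent copies $(T_i,X_i,Z_i)$ of $(T,Y(T),Y'(T))$. An unknown age of onset is allowed, as part of the randomness of $Y$. We use the following conditions.

*(A1)* The paths are $C^2$, with $|Y'|\le M$ and $E\int_0^1|Y''|<\infty$. For each $t$, the pair $(Y(t),Y'(t))$ has a density $f(t,x,z)\le M$.

*(A2)* The function $f$ is $C^1$ on $[0,1]\times\mathbb R^2$.

*(A3)* There is a bounded Lipschitz function $a$ on $[0,1]\times\mathbb R^2$ such that, for almost every $t$,
$$a(t,Y(t),Y'(t))=E\{Y''(t)\mid Y(t),Y'(t)\}.$$

The data depend on $Y$ only through $f$. We call a process *compatible* if it satisfies (A1) with the same $f$. Let $A$ be a constant with $|a(t,x,z)-a(t,x',z')|\le A(|x-x'|+|z-z'|)$.

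Write $p(t,\cdot)$ and $H_t$ for the density and distribution function of $Y(t)$. Let $F(z\mid t,x)$ be the conditional distribution function of $Y'(t)$ given $Y(t)=x$, and $\xi_\alpha(t,x)$ its $\alpha$-quantile, $0<\alpha<1$. The *fixed-quantile trajectory* $\zeta_{\alpha,t,x}$ solves
$$\zeta'(s)=\xi_\alpha(t+s,\zeta(s)),\qquad \zeta(0)=x.$$
In the age-free model it is Dawson and Müller's $z_{\alpha,x}$. The *cross-sectional quantile* $q_{\alpha,t,x}(s)$ is the $\alpha$-quantile of $Y(t+s)$ given $Y(t)=x$.

### 2.2. Evolution of the Quantile Level

We call the solutions of
$$y''(t)=a(t,y(t),y'(t))\tag{1}$$
*drifting quantile trajectories*, for the reason given in part (iii) below. Subscripts $t,x,z$ on functions denote partial derivatives, and $\rho_\alpha(v)=v(\alpha-1\{v<0\})$ is the check function.

**Proposition 1.** *Assume (A1)–(A3).*

*(i) The function $a$ is determined by $f$ wherever $f>0$, through*
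$$a(t,x,z)f(t,x,z)=-\int_{-\infty}^z (f_t+vf_x)(t,x,v)\,dv.\tag{2}$$

*(ii) The process $Y^*$ that solves (1) from an initial state with density $f(0,\cdot,\cdot)$ is compatible.*

*(iii) For a solution $y$ of (1), put $\alpha(t)=F(y'(t)\mid t,y(t))$. Wherever $f(t,y,y')>0$,*
$$y'=\xi_{\alpha(t)}(t,y),\qquad \alpha'(t)=\frac1{p(t,y)}\int\rho_{\alpha(t)}(v-y')\,f_x(t,y,v)\,dv.\tag{3}$$
*For $Y$ itself and almost every $t$, the second formula gives the conditional mean of the derivative of $F(Y'(t)\mid t,Y(t))$, given level and slope.*

Parts (i) and (ii) are the kinetic facts mentioned in the Introduction. They do not say that the paths of $Y$ solve (1), and Section 5.3 shows that they need not.

### 2.3. Crossings

A process is *single-crossing* on $J=[t_0,t_1]$ if two independent copies almost surely meet at most once in $J$. For a curve $\gamma$ on $J$, define
$$L(t,x,z)=\int|v-z|\,f(t,x,v)\,dv,\qquad \mathcal N(\gamma)=\int_JL(t,\gamma(t),\gamma'(t))\,dt.$$
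By Rice's formula, $\mathcal N(\gamma)$ is the expected number of times that a compatible process meets $\gamma$. The associated shortest path problem is
$$d_J(x_0,x_1)=\inf\{\mathcal N(\gamma):\gamma\in C^2(J),\ \gamma(t_0)=x_0,\ \gamma(t_1)=x_1\}.$$
It involves the snippet density alone.

## 3. ESTIMATION

Our target is the solution $y$ of (1) with a given initial state $w_0=(y(0),y'(0))$. Write $w=(y,y')$. For a subject seen at an interior age, the procedure is run forward and backward from that age. The tuning uses the constants $\beta,M,c$ of conditions (C1) and (C2) in Section 4.

### 3.1. Local Estimation of the Acceleration

Let $m=\lceil n^{1/(2\beta+3)}\rceil$, $h=1/m$, $\tau_j=jh$ and $I_j=[\tau_j,\tau_{j+1})$. Cut each $I_j$ into $\lceil h^{-\beta-1}\rceil$ cells of equal length $\eta$. Give subject $i$ the weight $\omega_i=\eta/N_i$, where $N_i$ is the number of ages in the cell containing $T_i$.

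Fix a smooth kernel $K\ge0$, not identically zero, with compact support in $(0,1)\times(-1,1)^2$. Let $Q(u)$ be the vector of monomials in $u\in\mathbb R^3$ of degree at most $k=\lceil\beta\rceil-1$, and put
$$\Phi(u)=\int_{-\infty}^{u_3}(KQ)(u_1,u_2,v)\,dv.$$
Suppose that the estimated state at age $\tau_j$ is $\hat w(\tau_j)=(\hat x_j,\hat z_j)$. With $U_j(t,x,z)=(t-\tau_j,x-\hat x_j,z-\hat z_j)/h$ and $U_{ji}=U_j(T_i,X_i,Z_i)$, define
$$\hat B_j=h^{-3}\sum_i\omega_i(KQQ^\top)(U_{ji}),\qquad \hat b_j=-h^{-3}\sum_i\omega_i\{\partial_1\Phi(U_{ji})+Z_i\,\partial_2\Phi(U_{ji})\}.$$
These mimic the normal equations of a local polynomial regression of $Y''$ on age, level and slope. The unobserved response has been removed by integration by parts.

Let $\lambda>0$ be the least eigenvalue of $\int KQQ^\top$. Set $\hat\theta_j=\hat B_j^{-1}\hat b_j$ if the least eigenvalue of $\hat B_j$ is at least $c\lambda/2$ and $|\hat b_j|\le1+M^2\int K|Q|$. Otherwise set $\hat\theta_j=0$.

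### 3.2. Integration of the Differential Equation

Continue $\hat w=(\hat y,\hat y')$ across $I_j$ by solving
$$\hat y''(t)=\big[\hat\theta_j^\top Q\{U_j(t,\hat y(t),\hat y'(t))\}\big]_{M+1},\tag{4}$$
where $[\cdot]_{M+1}$ truncates to $[-M-1,M+1]$. Then repeat with $j+1$. Step $j$ involves only subjects whose ages lie in $I_j$. Each step thus uses new subjects, and the centered errors form a martingale difference sequence.

## 4. THEORETICAL RESULTS

The first theorem concerns fixed-quantile trajectories. For a given $\alpha\in(0,1)$ we require:

*(B1)* The paths are $C^3$, with $|Y'|\le M$ and $E\sup_t(|Y''|+|Y'''|)<\infty$.

*(B2)* Given $Y(t)=x$, the slope $Y'(t)$ has a density bounded uniformly in $t$ and $x$. The function $\xi_\alpha$ has a version on $[0,1]\times\mathbb R$ with bounded continuous derivatives of orders $0,1,2$.

The density bound excludes processes whose slope is a function of age and level.

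**Theorem 1.** *Assume (B1) and (B2), and let $\psi$ have bounded continuous derivatives of orders $0,1,2$. As $s\downarrow0$, uniformly in $t\le1-s$,*
$$E\Big[\psi(Y(t))\big(1\{Y(t+s)<\zeta_{\alpha,t,Y(t)}(s)\}-\alpha\big)\Big]=\frac s2\,E\Big[\psi'(Y(t))\,\rho_\alpha\{Y'(t)-\xi_\alpha(t,Y(t))\}\Big]+o(s).\tag{5}$$
*Consequently, for each $t<1$ and all small $s>0$, we have $\zeta_{\alpha,t,x}(s)>q_{\alpha,t,x}(s)$ on a set of starting levels of positive probability.*

*If $\xi_\alpha$ does not depend on $t$, the same conclusion holds for the $\alpha$-quantile of $Y(T+s)$ given only $Y(T)=x$, for any independent age $T$ bounded away from $1$.*

The last assertion concerns exactly the two curves that Dawson and Müller compare. By (5), the coverage error tends to increase with the starting level: freezing $\alpha$ omits regression toward the mean. The next result shows that the drift (3) repairs this exactly for single-crossing processes.

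**Theorem 2.** *Assume (A1)–(A3), and let $J=[t_0,t_1]\subset[0,1]$ with $t_0<t_1$.*

*(i) Every compatible process $\tilde Y$ satisfies, for all $x_0,x_1$,*
$$P\{\tilde Y(t_0)\le x_0,\ \tilde Y(t_1)\le x_1\}\ \ge\ \tfrac12\{H_{t_0}(x_0)+H_{t_1}(x_1)-d_J(x_0,x_1)\}.\tag{6}$$

*(ii) Suppose that a compatible process $\tilde Y$ is single-crossing on $J$. Then:*

- *(a) Almost every path minimizes $\mathcal N$ between its endpoints and solves (1) on $J$. In particular, $\tilde Y$ and $Y^*$ have the same law on $J$.*
- *(b) If $p(t_0,x)>0$, the cross-sectional quantile curve $t\mapsto q_{\alpha,t_0,x}(t-t_0)$ of $\tilde Y$ is, on $J$, the solution of (1) with level $x$ and slope $\xi_\alpha(t_0,x)$ at $t_0$.*
- *(c) Equality holds in (6) for all $x_0,x_1$.*

*(iii) The process $Y^*$ is single-crossing on $J$ whenever $A|J|(1+|J|)<1$.*

Thus (6) is valid at every lag. It is sharp at the lags in (iii), and at all lags if some compatible process is single-crossing on $[0,1]$. When $EY(0)^2<\infty$, Hoeffding's covariance identity turns (6) into a lower bound for $\operatorname{cov}\{Y(t_0),Y(t_1)\}$ that is sharp in the same cases.

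For estimation we drop (A2). Fix $\beta\ge1$, constants $M,c>0$ and the initial state $w_0$, and assume:

*(C1)* The partial derivatives of $a$ of orders $0,\dots,k$ are bounded by $M$. Those of order $k$ are Hölder with exponent $\beta-k$ and constant $M$.

*(C2)* The density of $T$ is at least $c$. For each $t$, $f(t,\cdot,\cdot)\ge c$ on the disc of radius $c$ about $w(t)$.

Condition (C2) keeps the target curve in a region where there are data. Let $\mathcal P$ be the class of laws of $(Y,T)$ satisfying (A1), (A3), (C1) and (C2).

**Theorem 3.** *(i) If the estimator is started from a fixed state with $|\hat w(0)-w_0|\le c/2$, then*
$$\sup_{\mathcal P}E\sup_{0\le t\le1}|\hat w(t)-w(t)|^2\le C\big\{n^{-2\beta/(2\beta+3)}+|\hat w(0)-w_0|^2\big\},$$
*where $C$ depends only on $\beta,M,c,K$.*

*(ii) Let $w_0=(0,2)$, with $M$ sufficiently large and $c$ sufficiently small. There is $c'>0$ such that every estimator $\tilde y(1)$ satisfies*
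$$\sup_{\mathcal P}E|\tilde y(1)-y(1)|^2\ge c'\,n^{-2\beta/(2\beta+3)}.$$
*This remains true if $T$ is uniform and $\mathcal P$ is restricted to increasing single-crossing processes with infinitely differentiable $f$.*

If $Y$ also satisfies (A2) and is single-crossing, the target $y$ is the actual curve of a subject with initial state $w_0$. For $w_0=(x,\xi_\alpha(0,x))$ it is also the cross-sectional quantile curve. The second term in (i) accounts for an error in the starting value, such as a slope quantile estimated from a separate sample.

## 5. EXAMPLES

### 5.1. Random Onset and Random Speed

Let $Y(t)=g(Bt+D)$, where $g$ is smooth with nonvanishing derivative and $(B,D)$ has a compactly supported $C^1$ density. Two curves meet only where the corresponding lines do, so $Y$ is single-crossing. Conditions (A1)–(A3) hold with $a=z^2(g''/g'^2)(g^{-1}(x))$, cut off outside the support of $f$. The law of $Y$ is therefore identified without knowledge of $g$, of the random effects distribution, or of the form of the model.

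### 5.2. An Age-Free Process

Let $f(t,x,z)=\pi(x-t)\kappa(z)$, where $\pi$ is the standard logistic density, $\kappa(z)=30\,r(z)^2$ and $r(z)=\{1/4-(z-1)^2\}_+$. The slope is then independent of both age and level. Formulas (2) and (3) give
$$a=-\tfrac16\tanh\{(x-t)/2\}\,r(z),\qquad \alpha'=-5\tanh\{(y-t)/2\}\,r(y')^3.$$
The process $Y^*$ is increasing, has snippet density $f$, and satisfies (A1)–(A3), (B1) and (B2). One can take $A=1/6$, so it is single-crossing on $[0,1]$.

Age has no effect on the distribution of the slope, yet at a given level it decides the sign of the drift. The example extends to all $t\ge0$, and differentiation shows that $\pi(y-t)\,r(y')^3$ is constant along each path. Hence $y(t)-t$ is bounded on almost every path. The fixed-quantile trajectories are the lines $x+\xi_\alpha s$, and for $\alpha\ne1/2$ they diverge linearly from almost every path.

### 5.3. A Third Random Effect

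The proof of Theorem 3(ii) constructs single-crossing processes $Y_\epsilon$ with snippet densities that are affine in $\epsilon$, where $Y_0$ consists of straight lines. The equal mixture of $Y_\epsilon$ and $Y_{-\epsilon}$ has the same snippets as $Y_0$, but its paths are curved with positive probability. One additional binary random effect can thus destroy identification.

## 6. DISCUSSION

For curves that never cross, the age-specific distributions of the level determine the individual curves, which are the centile curves. Theorem 2 is the next statement of this kind: for regular processes whose curves cross at most once, the age-specific distributions of level and slope suffice. Section 5.2 shows that age should be retained for this purpose even when it does not help to predict slopes.

Some limitations remain. Single crossing cannot be verified from the snippets, by Section 5.3. We do not claim that (6) is sharp when no compatible process is single-crossing on $J$. The estimator is not adaptive, and we have not studied it numerically. Errors in the measured levels and slopes of the sample are not covered.

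## SUPPLEMENT: PROOFS

***Proof of Proposition 1:*** Let $\phi(t,x,z)$ be $C^1$, with $\phi$ and its gradient bounded on $\{|z|\le M\}$. By the chain rule, Fubini's theorem and (A3), the function $E\phi(t,Y(t),Y'(t))$ is absolutely continuous, and almost everywhere
$$\frac d{dt}E\phi(t,Y,Y')=E(\phi_t+z\phi_x+a\phi_z)(t,Y,Y').\tag{7}$$
This step does not use (A2). It gives, in the sense of distributions,
$$f_t+zf_x+(af)_z=0.\tag{8}$$
The two sides of (2) are continuous, have the same distributional $z$-derivative, and vanish for $z<-M$. This proves (i). Taking $z>M$ also shows that $\int(f_t+vf_x)\,dv=0$.

A weakly continuous family of probability measures that solves the continuity equation for a Lipschitz vector field, integrable with respect to the family, is the image of its initial member under the flow of that field (Ambrosio et al. 2008, Proposition 8.1.8). Applied to (8) and the field $(z,a)$, this gives (ii).

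Let $\gamma$ be any $C^2$ curve and $\alpha$ a constant. Differentiate under the integral, write $f_t+\gamma'f_x=(f_t+vf_x)-(v-\gamma')f_x$, and use (2). The result is
$$\frac d{dt}\int(1\{v\le\gamma'\}-\alpha)f(t,\gamma,v)\,dv=f(t,\gamma,\gamma')\{\gamma''-a(t,\gamma,\gamma')\}+\int\rho_\alpha(v-\gamma')f_x(t,\gamma,v)\,dv.\tag{9}$$
The integral on the left equals $p(t,\gamma)\{F(\gamma'\mid t,\gamma)-\alpha\}$. Choose $\alpha$ equal to $F(\gamma'\mid t,\gamma)$ at the age under consideration. The first term on the right vanishes for a solution of (1), and has conditional mean zero for $\gamma=Y$. This proves (iii). ∎

***Proof of Theorem 1:*** Put $e(u)=Y'(u)-\xi_\alpha(u,Y(u))$ and $V=\sup_u(|e'|+|e''|)$. By (B1) and (B2), $EV<\infty$.

The difference $D(u)=Y(u)-\zeta_{\alpha,t,Y(t)}(u-t)$ satisfies $D(t)=0$ and $D'=e+bD$, where $|b|\le\sup|\partial_x\xi_\alpha|$. Hence
$$D(t+s)=\int_t^{t+s}W(u)e(u)\,du,\qquad W(u)=\exp\int_u^{t+s}b=1+O(s).$$
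Expanding $e$ about the midpoint $\bar t=t+s/2$ gives
$$\frac{D(t+s)}{\int_t^{t+s}W}=e(\bar t)+O(Vs^2),$$
with a deterministic constant. The events $\{D(t+s)<0\}$ and $\{e(\bar t)<0\}$ can therefore differ only if $|e(\bar t)|\le CVs^2$. Since $e(\bar t)$ has a bounded density, for each $\epsilon>0$ this has probability at most
$$P\{|e(\bar t)|\le C\epsilon s\}+P(V>\epsilon/s)\le C'\epsilon s+o(s).$$
The probability is thus $o(s)$, uniformly in $t$.

Let $I=1\{e(\bar t)<0\}-\alpha$. Then $E\{I\mid Y(\bar t)\}=0$ and $-e(\bar t)I=\rho_\alpha(e(\bar t))$. Moreover
$$\psi(Y(t))=\psi(Y(\bar t))-\tfrac s2\psi'(Y(\bar t))\{\xi_\alpha(\bar t,Y(\bar t))+e(\bar t)\}+R,\qquad E|R|=O(s^2).$$
It follows that
$$E\{\psi(Y(t))I\}=\tfrac s2E\{\psi'(Y(\bar t))\rho_\alpha(e(\bar t))\}+O(s^2).$$
Replacing $\bar t$ by $t$ on the right costs $O(s^2)$, which proves (5).

Now take $\psi$ to be the logistic distribution function, so that $\psi>0$ and $\psi'>0$. As $e(t)\ne0$ almost surely, (5) is positive for small $s$. Hence $P\{Y(t+s)<\zeta_{\alpha,t,x}(s)\mid Y(t)=x\}>\alpha$ on a set of levels of positive probability, and there $q<\zeta$. If $\xi_\alpha$ does not depend on $t$, neither does $\zeta$. Integrating (5) over the law of $T$ then gives the last assertion in the same way. ∎

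***Proof of Theorem 2:*** We first establish Rice's formula under our conditions.

*Lemma.* Let $\tilde Y$ be compatible and $\gamma\in C^2(J)$. Almost surely the zeros of $D=\tilde Y-\gamma$ in $J$ are finite in number, simple and interior. Their expected number is $\mathcal N(\gamma)$.

*Proof of Lemma:* Bulinskaya's lemma states that a process with $C^1$ paths on a compact interval and uniformly bounded one-dimensional densities almost surely has no zero at which its derivative vanishes (Azaïs and Wschebor 2009, Proposition 1.20). The density of $D(t)$ is at most $2M^2$, so the first assertion follows.

Let $\varphi(v)=\tanh(v/\delta)$, and let $\chi_\epsilon$ be a smooth distribution function whose density is supported in $[-\epsilon,\epsilon]$. Almost surely, as $\epsilon\downarrow0$,
$$R_\epsilon:=\int_J\chi_\epsilon'(D)\,D'\varphi(D')\,dt\ \longrightarrow\ \sum_{t:\,D(t)=0}|\varphi(D'(t))|.$$
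Integration by parts gives $|R_\epsilon|\le2+\delta^{-1}\int_J|D''|$, which is integrable. By dominated convergence and continuity of $f$, the expectation of the sum is
$$\int_J\int(v-\gamma')\,\varphi(v-\gamma')\,f(t,\gamma,v)\,dv\,dt.$$
Let $\delta\downarrow0$ and use monotone convergence. ∎

*Part (i).* Fix $x_0$ and define
$$S(t,x)=P[\{\tilde Y(t_0)-x_0\}\{\tilde Y(t)-x\}<0]=H_{t_0}(x_0)+H_t(x)-2P\{\tilde Y(t_0)\le x_0,\ \tilde Y(t)\le x\}.$$
On the event defining $S(t_1,x_1)$, the path meets every continuous curve from $(t_0,x_0)$ to $(t_1,x_1)$. By the Lemma, $S(t_1,x_1)\le d_J(x_0,x_1)$. This is (6).

*Part (ii)(a).* By Fubini's theorem, almost every path $\gamma$ of $\tilde Y$ is almost surely met at most once by an independent copy. Take $x_0=\gamma(t_0)$ and $x_1=\gamma(t_1)$. Meetings are simple and interior, so their number equals the indicator of the event defining $S(t_1,x_1)$. Therefore
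$$\mathcal N(\gamma)=S(t_1,x_1)\le d_J(x_0,x_1),$$
and $\gamma$ is a minimizer.

Both $L$ and $L_z=\int(2\cdot1\{v\le z\}-1)f\,dv$ are $C^1$, so $\gamma$ satisfies the Euler–Lagrange equation $\frac d{dt}L_z=L_x$. By (9) with $\alpha=1/2$, this equation reads
$$f(t,\gamma,\gamma')\{\gamma''-a(t,\gamma,\gamma')\}=0.$$
For each $t$ we have $f(t,\tilde Y(t),\tilde Y'(t))>0$ almost surely. So almost every path satisfies (1) at almost every $t$, and then on all of $J$ by continuity. A solution is determined by its state at $t_0$, which has the same law for $\tilde Y$ and $Y^*$.

*Part (ii)(b).* We use the following fact.

(∗) Let $t\in J$. Two distinct solutions of (1) whose states at $t$ lie in $\{f(t,\cdot,\cdot)>0\}$ meet at most once in $[t_0,t_1)$.

Indeed, distinct solutions meet transversally, by uniqueness for (1). An interior meeting therefore persists under small perturbations. A meeting at $t_0$ can be moved into the interior by slightly changing one of the two levels at $t_0$. Two meetings in $[t_0,t_1)$ would thus produce a nonempty open set of pairs of states at $t$, all with positive density, whose solutions meet twice. By (a), this contradicts single crossing.

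By (∗), solutions leaving $(t_0,x)$ with slopes in $\{z:f(t_0,x,z)>0\}$ keep the order of their initial slopes. The level at any age in $J$ is therefore a continuous nondecreasing function of the initial slope on the support of $F(\cdot\mid t_0,x)$. Such a function maps quantiles to quantiles.

*Part (ii)(c).* We must show that $d_J(x_0,x_1)\le S(t_1,x_1)$. For $t\in(t_0,t_1)$, let $\ell(t,x,v)$ be the level at $t_0$ of the solution with state $(x,v)$ at $t$, and put $\sigma=\operatorname{sign}(x_0-\ell)$. The function $\ell$ is continuous. By (∗), it is strictly decreasing in $v$ on $\{v:f(t,x,v)>0\}$.

The function $S$ is continuous on $J\times\mathbb R$, and
$$S(t,x)=\tfrac12+\tfrac12E[\operatorname{sign}\{x_0-\tilde Y(t_0)\}\operatorname{sign}\{\tilde Y(t)-x\}].$$
The first sign does not depend on $t$, and by (a) it equals $\sigma(t,\tilde Y(t),\tilde Y'(t))$. Smoothing the second sign and differentiating gives the distributional derivatives
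$$S_x=-\int\sigma f\,dv,\qquad S_t=\int v\,\sigma f\,dv.$$
For each $(t,x)$, the bounded function $\sigma f$ is continuous at $(t,x,v)$ for all but at most one $v$. Both integrals are therefore continuous, and $S$ is $C^1$ on $(t_0,t_1)\times\mathbb R$.

Since $\sigma$ is nondecreasing in $v$ where $f>0$, at each $(t,x)$ there is $z\in[-M,M]$ such that
$$S_t+zS_x=\int(v-z)\,\sigma f\,dv=L(t,x,z).$$
Fix $\epsilon>0$. The inequality $L(t,x,z)<S_t+zS_x+\epsilon$ defines a nonempty convex set of $z\in[-M,M]$, and for fixed $z$ it is an open condition on $(t,x)$. A partition of unity yields a smooth function $z(t,x)\in[-M,M]$ that satisfies it everywhere.

Solve $\gamma'=z(t,\gamma)$ backward from $\gamma(t_1-\delta)=x_1$ to the age $t_0+\delta$, arriving at a level $x_\delta$ with $|x_\delta-x_1|\le M$. This arc contributes at most
$$S(t_1-\delta,x_1)-S(t_0+\delta,x_\delta)+\epsilon$$
to $\mathcal N$. Join it to $(t_0,x_0)$ and $(t_1,x_1)$ by straight segments. Since $L\le(|z|+M)p$, the last segment contributes $O(\delta)$. By uniform continuity of $p$ and $S$ on compact sets, the first contributes at most
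$$|H_{t_0}(x_\delta)-H_{t_0}(x_0)|+o(1)=S(t_0,x_\delta)+o(1)=S(t_0+\delta,x_\delta)+o(1).$$
As $L$ is continuous, the two corners can be rounded at arbitrarily small cost. Letting $\delta\downarrow0$ and then $\epsilon\downarrow0$ proves (c).

*Part (iii).* Suppose that the difference $D$ of two solutions has two zeros in $J$. Then $D'$ also has a zero. In the supremum norm on $J$ we get $\|D\|\le|J|\,\|D'\|$ and
$$\|D'\|\le|J|\,\|D''\|\le A|J|(1+|J|)\,\|D'\|.$$
Hence $D\equiv0$. Two independent copies of $Y^*$ are almost surely distinct, which completes the proof. ∎

***Proof of Theorem 3(i):*** Conditions (A1) and (C2) imply $|y'|\le M$. Since $|\hat y''|\le M+1$, the loss is bounded by a constant, and we may assume that $n$ is large.

We have $\eta\asymp h^{\beta+2}$ and $n\eta\asymp h^{-\beta-1}$. By Chernoff's bound, every cell contains at least $cn\eta/2$ ages, except with probability at most $\eta^{-1}e^{-cn\eta/8}=o(h^{2\beta})$. We condition on ages with this property, so that $\omega_i\le2/(cn)$ and $\sum_{T_i\in I_j}\omega_i=h$.

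Let $E_j$ denote expectation given the ages and the data in $I_0,\dots,I_{j-1}$. Let $\nu$ be the first $j$ with $|\hat w(\tau_j)-w(\tau_j)|>c/2$, or $m$ if there is none. In Steps 1–3 we fix $j$ and work on the event $\{j<\nu\}$, which is determined by the conditioning.

*Step 1: the population equations.* Define $B$ and $b$ by replacing each sum $\sum_i\omega_ig(T_i,X_i,Z_i)$ in $\hat B_j$ and $\hat b_j$ with $\int_{I_j}Eg(t,Y(t),Y'(t))\,dt$. Apply (7) to $\phi=\Phi\circ U_j$, which vanishes at both ends of $I_j$. After a change of variables,
$$B=\int KQQ^\top f\,du,\qquad b=\int KQ\,af\,du,$$
with $a$ and $f$ evaluated at $U_j^{-1}(u)$. For small $h$, (C2) gives $f\ge c$ on the support of $K$. Thus $B$ has least eigenvalue at least $c\lambda$, and $|b|\le M^2\int K|Q|$.

Let $\theta^\top Q(u)$ be the Taylor polynomial of degree $k$ of $a\circ U_j^{-1}$ at $0$. By (C1), its error is $O(h^\beta)$ on bounded sets. Hence $B^{-1}b=\theta+O(h^\beta)$.

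*Step 2: the coefficients.* Each summand function $g$ above vanishes unless $|x-\hat x_j|\le h$. For $|z|\le M$ it satisfies $|g|\le Ch^{-3}$ and $|\nabla g|\le Ch^{-4}$. The strip $|x-\hat x_j|\le h$ has probability $O(h)$ at every age. The conditional variance of each entry of $(\hat B_j,\hat b_j)$ is therefore at most
$$Ch^{-5}\sum_{T_i\in I_j}\omega_i^2\le\frac C{nh^4}\le Ch^{2\beta-1}.$$
By (7), the function $t\mapsto Eg(t,Y(t),Y'(t))$ has Lipschitz constant $O(h^{-3})$. The weights in each cell sum to its length, so the conditional bias is $O(h^{-3}\eta h)=O(h^\beta)$. Thus $\Delta=(\hat B_j-B,\hat b_j-b)$ satisfies
$$|E_j\Delta|\le Ch^\beta,\qquad E_j|\Delta|^2\le Ch^{2\beta-1}.$$

The map $(\hat B_j,\hat b_j)\mapsto\hat\theta_j$ is bounded. On a ball of fixed radius about $(B,b)$ it equals $\hat B_j^{-1}\hat b_j$ and has bounded first and second derivatives. Consequently, for all $\Delta$, the difference $\hat\theta_j-B^{-1}b$ is $O(|\Delta|)$, and it equals a bounded linear map applied to $\Delta$ plus $O(|\Delta|^2)$. Since $2\beta-1\ge\beta$, the bounded vector $\delta=\hat\theta_j-\theta$ satisfies
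$$|E_j\delta|\le Ch^\beta,\qquad E_j|\delta|^2\le Ch^{2\beta-1}.\tag{10}$$

*Step 3: the residual.* Put $R(t)=\hat y''(t)-a(t,\hat w(t))$. On $I_j$ the point $U_j(t,\hat w(t))$ stays in a fixed bounded set. As $|a|\le M$, truncation changes a number $v$ by at most $(v-a)^2$. Hence (4) gives
$$R(t)=\delta^\top Q\{U_j(t,\hat w(t))\}+O(h^\beta+|\delta|^2).$$
Let $\bar w$ be the state of the solution of (1) with $\bar w(\tau_j)=\hat w(\tau_j)$. Gronwall's inequality gives $|\hat w-\bar w|\le Ch(|\delta|+h^\beta)$ on $I_j$, and so
$$R(t)=\delta^\top Q\{U_j(t,\bar w(t))\}+O(h^\beta+|\delta|^2).$$
The curve $\bar w$ is fixed under $E_j$. By (10),
$$\Big|E_j\int_{I_j}R\Big|\le Ch^{\beta+1},\qquad E_j\Big(\int_{I_j}|R|\Big)^2\le Ch^{2\beta+1}.\tag{11}$$

*Step 4: accumulation.* Split $1\{j<\nu\}\int_{I_j}R$ into its conditional mean and a martingale difference. By (11), the absolute conditional means sum to $O(h^\beta)$. By Doob's inequality, the maximum of the martingale has second moment $O(mh^{2\beta+1})=O(h^{2\beta})$. An incomplete final interval contributes at most $\max_{j<\nu}\int_{I_j}|R|$, whose second moment has the same bound. Therefore
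$$E\sup_{t\le\tau_\nu}\Big|\int_0^tR\Big|^2\le Ch^{2\beta}.$$
Since $a$ is Lipschitz, Gronwall's inequality yields
$$E\sup_{t\le\tau_\nu}|\hat w(t)-w(t)|^2\le C\{h^{2\beta}+|\hat w(0)-w_0|^2\}.$$
By Chebyshev's inequality, $P(\nu<m)$ obeys a bound of the same form. As the loss is bounded, (i) follows. ∎

***Proof of Theorem 3(ii):*** We construct processes with slopes in $[-1,1]$ and take the initial state $(0,0)$. Adding $2t$ to all curves then makes them increasing, moves the initial state to $(0,2)$, and changes Hölder norms by at most a constant factor.

Let $g$ be a smooth density supported in $[-4,4]\times[-1,1]$ and equal to a constant $g_0>0$ on $[-3,3]\times[-3/4,3/4]$. Straight lines whose intercept and slope have density $g$ have snippet density $f^0(t,x,z)=g(x-tz,z)$, which solves (8) with $a=0$.

Let $\psi$ be smooth, supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$. For $h=n^{-1/(2\beta+3)}$ and a small fixed $\epsilon\ne0$, put
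$$\Psi(x,z)=\epsilon h^\beta x\,\psi(x/h)\psi(z),\qquad f^\epsilon=f^0+\Psi_{zz},\qquad a^\epsilon=\frac{\Psi_x-z\Psi_{xz}}{g_0+\Psi_{zz}}.$$
On the support of $\Psi$ we have $f^0=g_0$. Thus $f^\epsilon(t,\cdot,\cdot)$ is a smooth probability density and $a^\epsilon f^\epsilon=\Psi_x-z\Psi_{xz}$. Since
$$z\Psi_{xzz}+(\Psi_x-z\Psi_{xz})_z=0,$$
the pair $(f^\epsilon,a^\epsilon)$ solves (8). By the result quoted in the proof of Proposition 1, the process $Y_\epsilon$ that solves $y''=a^\epsilon$ from the initial density $f^\epsilon(0,\cdot,\cdot)$ has snippet density $f^\epsilon$.

The function $a^\epsilon$ is $\epsilon h^\beta$ times a function of $(x/h,z)$ whose derivatives of each order are bounded uniformly in $h$ and small $\epsilon$. Its Hölder norm of order $\beta$ and its Lipschitz constant are therefore $O(|\epsilon|)$. For small $\epsilon$, (C1) holds, and $Y_\epsilon$ is single-crossing on $[0,1]$ by Theorem 2(iii).

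On the rectangle $|x|\le h/4$, $|z|\le1/4$, we have $a^\epsilon=\epsilon h^\beta/g_0$. The solution from $(0,0)$ is consequently
$$y^\epsilon(t)=\frac{\epsilon h^\beta t^2}{2g_0},$$
since its state stays in that rectangle when $\beta\ge1$ and $\epsilon$ is small. Condition (C2) holds for small $c$, and $y^0\equiv0$.

With $T$ uniform, the Kullback–Leibler divergence of the sample law under $f^\epsilon$ from that under $f^0$ is at most
$$\frac n{g_0}\iint\Psi_{zz}^2\,dx\,dz\le Cn\epsilon^2h^{2\beta+3}\le1$$
for small $\epsilon$. Any test between two laws with divergence at most $1$ has maximal error probability at least $1/(4e)$ (Tsybakov 2009, Theorem 2.2). Under one of the two laws, an estimator of $y(1)$ therefore errs by at least $|\epsilon|h^\beta/(4g_0)$ with probability at least $1/(4e)$. ∎

## REFERENCES

Abramson, I. and Müller, H.-G. (1994), "Estimating direction fields in autonomous equation models, with an application to system identification from cross-sectional data," *Biometrika*, 81, 663–672.

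Álvarez Paiva, J. C. and Berck, G. (2010), "Finsler surfaces with prescribed geodesics," arXiv:1002.0243.

Ambrosio, L., Gigli, N. and Savaré, G. (2008), *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser.

Azaïs, J.-M. and Wschebor, M. (2009), *Level Sets and Extrema of Random Processes and Fields*, Wiley.

Brigati, G., Maas, J. and Quattrocchi, F. (2025), "Kinetic optimal transport (OTIKIN), Part 1: Second-order discrepancies between probability measures," arXiv:2502.15665.

Dauvergne, D. (2022), "The Archimedean limit of random sorting networks," *Journal of the American Mathematical Society*, 35, 1215–1267.

Dawson, M. and Müller, H.-G. (2017), "Dynamic modeling with conditional quantile trajectories for longitudinal snippet data, with application to cognitive decline of Alzheimer's patients," arXiv:1606.00991, version of February 2017.

Delaigle, A. and Hall, P. (2016), "Approximating fragmented functional data by segments of Markov chains," *Biometrika*, 103, 779–799.

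Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021), "Estimating the covariance of fragmented and other related types of functional data," *Journal of the American Statistical Association*, 116, 1383–1401.

Descary, M.-H. and Panaretos, V. M. (2019), "Recovering covariance from functional fragments," *Biometrika*, 106, 145–160.

Green, G. M. and Ting, Y.-S. (2020), "Deep Potential: Recovering the gravitational potential from a snapshot of phase space," arXiv:2011.04673.

Hyvärinen, A. (2005), "Estimation of non-normalized statistical models by score matching," *Journal of Machine Learning Research*, 6, 695–709.

Jiang, Y., Marzouk, Y., Bose, A. J. and Pooladian, A.-A. (2026), "Learning smooth dynamics via kinematic interpolants," arXiv:2610.22519.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007), "Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing," *The Annals of Statistics*, 35, 1576–1607.

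Lagemann, C., Lagemann, K., Brunton, S. L. and Mukherjee, S. (2026), "Learning individual dynamics from sparse cross-sectional snapshots," arXiv:2605.23470.

Lin, Z. and Wang, J.-L. (2022), "Mean and covariance estimation for functional snippets," *Journal of the American Statistical Association*, 117, 348–360.

Messenger, D. A. and Bortz, D. M. (2022), "Learning mean-field equations from particle data using WSINDy," *Physica D*, 439, 133406.

"Minimax estimation of velocity fields from snapshots and trajectories" (2026), arXiv:2612.36014.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Zhou, Y. and Müller, H.-G. (2024), "Dynamic modeling of sparse longitudinal data and functional snippets with stochastic differential equations," arXiv:2306.10221.
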